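\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Jq}{\mathcal{J}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}

\title[Covectors in the robust maximum principle]{Without a Saddle Point, the Robust Discrete-Time Maximum Principle on Matrix Lie Groups Can Need $nN+1$ Covectors}
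\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines how many covector trajectories a maximum principle for open-loop, discrete-time min-max control may need. Joshi, Chatterjee and Banavar showed that one suffices if the problem has a saddle point. Without that hypothesis, a classical argument gives $nN+1$ for smooth problems with compact convex input sets, $n$ controls and horizon $N$. We prove that this bound is attained by the single axis rotation example of those authors, and by its analogue on every $n$-dimensional matrix Lie group. This holds for each $N\ge3$ on an open set of parameters that depends on $N$, and the relative duality gap on that set can be made arbitrarily small. We also give a scalar tracking problem in which the least error achievable with $K$ covector trajectories is of order $K^{-3}$ for $3\le K\le N/10$. We close with rotations about one and three axes.
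\end{abstract}

\maketitle

\section{Introduction}

A maximum principle is useful because it trades an optimisation problem for a small boundary value problem. For discrete-time systems on matrix Lie groups, the Pontryagin maximum principle (PMP) of \cite{phogat} involves one state trajectory and one covector trajectory. Joshi, Chatterjee and Banavar \cite{joshi} added a bounded adversarial disturbance. Following ideas of Bernhard \cite{bernhard} in continuous time, they proved that at a saddle point the two players share their covector, so that the boundary value problem is no larger than before.

Min-max optimal controls exist whether or not there is a saddle point, and it is natural to ask how much of this conclusion survives without one. Sufficient conditions for local existence of saddle points are available \cite{kunisch}. The principles that dispense with saddle points average the Hamiltonian over a measure on the worst cases, each of which carries its own covector; see \cite{vinter,bolt,scagliotti,cipriani} and, in discrete time, \cite{he}. With $m$ controls and horizon $N$, the theory of static minimax problems \cite{danskin,demyanov,schmitendorf} shows that $mN+1$ worst cases suffice. A related count governs the scenario approach, where it is attained by fully supported problems \cite{campi} and can be reduced under structural hypotheses \cite{zhang}. Algorithms that generate worst cases one at a time \cite{zagorowska} aim to keep their number small.

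The bound $mN+1$ ignores the dynamics. It is sharp for static problems, as Chebyshev's alternation theorem shows. However, a time-invariant mechanical system with scalar weights in its cost has only a fixed number of parameters, however long the horizon. One might therefore hope that a few covectors suffice for such systems, at least when a saddle point nearly exists. We show that this is false, already for the example that illustrates \cite{joshi}. To our knowledge, no lower bound of this kind was known for such a system. Three features of the result delimit the possible extensions of \cite{joshi}:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item The count is exact. For $N\ge3$, on suitable open sets of parameters, single axis rotation needs $N+1$ covector trajectories, a rigid body on $\mathrm{SO}(3)$ needs $3N+1$, and the analogous problem on an $n$-dimensional matrix Lie group needs $nN+1$.
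\item The disturbances need not be worst cases. The lower bound holds when they are only required to satisfy the first-order condition of \cite{joshi}.
\item Being close to a saddle point does not help. The duality gap can be an arbitrarily small fraction of the variation in cost that the disturbance causes.
\end{itemize}
Our parameter sets depend on $N$, and we do not estimate their size or make any claim about the values simulated in \cite{joshi}. Some of the multipliers in the construction are also small. For this reason we add a second result, for a scalar problem with a time-varying reference, in which the multipliers are equal and the lower bound persists when errors are allowed.

We use the classical device of an equaliser strategy and a least favourable distribution \cite{ferguson}, and we decompose a monotone vector into its level sets as in \cite{lovasz}. The main work is to show that a time-invariant double integrator can make $N+1$ disturbances tie while giving each of them positive weight.

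Section~\ref{sec:prelim} sets up the problem and states the results. They are proved in Sections~\ref{sec:proof} and~\ref{sec:approx}, and Section~\ref{sec:example} treats the rotation examples.

\section{Preliminaries and Statement of Main Result}\label{sec:prelim}

\subsection{Mathematical Preliminaries}

Let $G$ be a real matrix Lie group of dimension $n\ge1$, with identity $I$ and Lie algebra $\g$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Fix a linear isomorphism $\sigma:\R^n\to\g$ with $\|\sigma(x)\|^2=2|x|^2$. For a smooth function $h$ on $G$, define $D_gh\in\g^*$ by $\ip{D_gh}{\chi}=\frac{d}{dt}\big|_{t=0}h(g\exp(t\chi))$.

For $w=(w(1),\dots,w(N))\in\R^N$ we set $w(0):=0$ and
\[
\Delta^2w(r):=w(r+1)-2w(r)+w(r-1),\qquad 1\le r\le N-1 .
\]
The vector of ones is $\one$, and $t_+:=\max(t,0)$.

The following fact is classical \cite{danskin,demyanov,schmitendorf}. Appendix~\ref{app:classical} recalls its proof.

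\begin{proposition}\label{prop:classical}
Let $\U\subset\R^M$ be compact and convex, let $\D$ be a compact metric space, and let $J$ and $\nabla_uJ$ be continuous on $\U\times\D$. If $u^*$ minimises $\max_{d\in\D}J(\cdot,d)$ over $\U$, then there are maximisers $d^1,\dots,d^{M+1}$ of $J(u^*,\cdot)$ and weights $\pi_i\ge0$ with sum $1$ such that
\[
\Big\langle\sum_i\pi_i\nabla_uJ(u^*,d^i),\,u-u^*\Big\rangle\ge0\qquad\text{for all }u\in\U .
\]
\end{proposition}

\subsection{Problem Definition}

As in \cite{joshi}, the state $(g_k,v_k)\in G\times\R^n$ starts from a given point and obeys
\begin{equation}\label{eq:system}
g_{k+1}=g_kf(g_k,v_k),\qquad v_{k+1}=F(g_k,v_k,u_k,d_k),\qquad 0\le k\le N-1 .
\end{equation}
The control $u=(u_k)$ lies in $\U=\prod_k\U_k$ with $\U_k\subset\R^m$, and the disturbance $d=(d_k)$ lies in $\D=\prod_k\D_k$. The cost is
\[
J(u,d)=\sum_{k=0}^{N-1}c_k(g_k,v_k,u_k,d_k)+c_N(g_N,v_N).
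\]

\begin{assumption}\label{ass}
The sets $\U_k$ and $\D_k$ are compact and convex. The maps $f$, $F$, $c_k$ are defined and smooth near all admissible trajectories. Along these trajectories $f$ takes values in $\exp(\mathcal O)$, where $\mathcal O\subset\g$ is an open set on which $\exp$ is a diffeomorphism.
\end{assumption}

A control is \emph{optimal} if it minimises $\max_{d\in\D}J(\cdot,d)$ over $\U$. Optimal controls exist by compactness. Put
\[
\gap:=\min_u\max_dJ-\max_d\min_uJ,\qquad \osc(u):=\max_dJ(u,d)-\min_dJ(u,d).
\]
A saddle point exists if and only if $\gap=0$.

The Hamiltonian is
\[
H(k,\zeta,\xi,g,v,u,d)=-c_k(g,v,u,d)+\ip{\zeta}{\exp^{-1}f(g,v)}+\ip{\xi}{F(g,v,u,d)} .
\]
Each pair $(u,d)$ has a unique \emph{covector trajectory} $(\zeta^k,\xi^k)_{k=0}^{N-1}$, defined as follows. Write $f_k=f(g_k,v_k)$, and let $H_k$ denote $H$ evaluated at stage $k$. Let $\rho^k\in\g^*$ correspond to $\zeta^k$ under the linear bijection $\ip{\rho^k}{\chi}=\ip{\zeta^k}{\frac{d}{dt}\big|_{t=0}\exp^{-1}(f_k\exp(t\chi))}$. Then we require
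\begin{equation}\label{eq:adjoint}
\begin{aligned}
\xi^{k-1}&=D_vH_k,&\rho^{k-1}&=\Ad^*_{f_k^{-1}}\rho^k+D_gH_k\quad(1\le k\le N-1),\\
\xi^{N-1}&=-D_vc_N,&\rho^{N-1}&=-D_gc_N .
\end{aligned}
\end{equation}

\begin{definition}\label{def:cert}
A \emph{certificate of order $K$} for $u\in\U$ consists of disturbances $d^1,\dots,d^K\in\D$, not necessarily distinct, and weights $\pi_i\ge0$ with sum $1$, subject to the following conditions. With $H^i_k$ evaluated along the state and covector trajectories of $(u,d^i)$, we have for every $k$
\begin{enumerate}[label=(C-\roman*)]
\item\label{Cu} $\ip{\sum_i\pi_iD_uH^i_k}{w-u_k}\le0$ for all $w\in\U_k$;
\item\label{Cd} $\ip{D_dH^i_k}{w-d^i_k}\ge0$ for all $w\in\D_k$ and all $i$.
\end{enumerate}
The least order of a certificate for $u$ is denoted by $\kappa(u)$.
\end{definition}

In this language, the main theorem of \cite{joshi} says that $\kappa(u^*)=1$ whenever $(u^*,d^*)$ is a saddle point. The usual adjoint calculation, recalled in Appendix~\ref{app:gradient}, gives
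\begin{equation}\label{eq:gradient}
D_uH_k=-\nabla_{u_k}J,\qquad D_dH_k=-\nabla_{d_k}J .
\end{equation}
Thus \ref{Cu} is the inequality of Proposition~\ref{prop:classical}. Condition \ref{Cd} says that $d^i$ is \emph{stationary} for $u$, meaning that $\ip{\nabla_dJ(u,d^i)}{d-d^i}\le0$ for all $d\in\D$. Since maximisers are stationary, every optimal control satisfies
\begin{equation}\label{eq:upper}
\kappa(u^*)\le mN+1 .
\end{equation}

\subsection{Main Result}

Fix a step size $s>0$. Let $\varphi$ and $\Gamma$ be smooth maps from a neighbourhood of $0\in\R^n$ to $G$ and $\R^n$ respectively, with
\[
\varphi(0)=I,\qquad D\varphi(0)=\sigma,\qquad \Gamma(0)=0,\qquad D\Gamma(0)=\mathrm{id}.
\]
Consider the time-invariant problem
\begin{equation}\label{eq:body}
\begin{gathered}
g_{k+1}=g_k\varphi(sv_k),\qquad v_{k+1}=\Gamma(v_k)+s(u_k+d_k),\\
\U_k=[-u_c,u_c]^n,\qquad \D_k=[-d_c,d_c]^n,\\
J=\frac12\sum_{k=0}^{N}\Big(\Lambda^2|v_k|^2+\frac{\psi^2}{2}\|g_k-I\|^2\Big)+\frac12\sum_{k=0}^{N-1}\big(\lambda^2|u_k|^2-\mu^2|d_k|^2\big).
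\end{gathered}
\end{equation}
Its \emph{parameters} are $(\Lambda,\lambda,\mu,\psi,u_c,d_c,g_0,v_0)\in(0,\infty)^6\times G\times\R^n$. On $\mathrm{SO}(2)$ this includes the example of \cite{joshi}; see Section~\ref{sec:example}.

\begin{theorem}\label{th:main}
Fix $G$, $s$, $\varphi$, $\Gamma$ as above, a horizon $N\ge3$ and a number $\tau>0$. There is a non-empty open set of parameters for which problem \eqref{eq:body} satisfies Assumption~\ref{ass} and every optimal control $u^*$ satisfies
\[
\kappa(u^*)=nN+1\qquad\text{and}\qquad 0<\gap<\tau\osc(u^*).
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:proof}.\end{proof}

The same count applies to methods that replace $\D$ by finitely many scenarios.

\begin{corollary}
For the parameters of Theorem~\ref{th:main}, every non-empty set $\D'\subset\D$ of at most $nN$ disturbance sequences satisfies
\[
\min_{u\in\U}\max_{d\in\D'}J(u,d)<\min_{u\in\U}\max_{d\in\D}J(u,d).
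\]
\end{corollary}
\begin{proof}
Suppose that equality holds. Then an optimal control $u^*$ is also optimal against $\D'$, and the maximisers of $J(u^*,\cdot)$ over $\D'$ are maximisers over $\D$. Applying Proposition~\ref{prop:classical} to $\D'$ and merging repeated disturbances gives $\kappa(u^*)\le nN$, a contradiction.
\end{proof}

\subsection{An Approximate Version on Euclidean Spaces}

We now drop the group variable, put $s=1/N$, and consider tracking a reference $(\bar v_k)$ with a scalar integrator:
\begin{equation}\label{eq:track}
\begin{gathered}
v_{k+1}=v_k+s(u_k+d_k),\qquad v_0=0,\qquad |u_k|\le2,\qquad |d_k|\le1,\\
J=\frac s2\sum_{k=1}^N(v_k-\bar v_k)^2+\frac s2\sum_{k=0}^{N-1}u_k^2 .
\end{gathered}
\end{equation}
An \emph{$\varepsilon$-certificate} is defined as in Definition~\ref{def:cert}, with the right-hand sides of \ref{Cu} and \ref{Cd} replaced by $\varepsilon s$ and $-\varepsilon s$. Thus $\varepsilon$ is an error per unit time.

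\begin{theorem}\label{th:approx}
For each $N\ge30$ there is a reference with $|\bar v_k|\le3$ and $|\bar v_{k+1}-\bar v_k|\le4s$ for which \eqref{eq:track} has a unique optimal control $u^*$ with the following property. For $3\le K\le N/10$, the infimum $\varepsilon_K$ of those $\varepsilon$ for which $u^*$ has an $\varepsilon$-certificate of order $K$ satisfies
\[
10^{-5}K^{-3}\le\varepsilon_K\le3000\,K^{-3}.
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:approx}.\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

The proof has four steps.
\begin{enumerate}[label=\textit{Step \arabic*},leftmargin=*]
\item \textbf{Equalisation:} We give conditions under which $N+1$ bang-bang disturbances tie as the worst cases of a quadratic problem.
\item \textbf{Construction:} We meet these conditions with a double integrator.
\item \textbf{Counting:} We show that $n$ generic copies need $nN+1$ covectors.
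\item \textbf{Lifting:} We transfer the conclusion to \eqref{eq:body} at small amplitude.
\end{enumerate}
In the first three steps, inputs are indexed by the number of stages that remain: $w(r):=w_{N-r}$ for $1\le r\le N$.

\subsection{Step 1: Equalisation}

For $0\le j\le N$, let $\hat x^j(r)$ equal $2$ for $r\le j$ and $0$ for $r>j$. The disturbance $\hat d^j:=\one-\hat x^j$ equals $-1$ during the last $j$ stages and $+1$ before them.

Let $Q$ be a symmetric positive definite $N\times N$ matrix, let $h\in\R^N$ and $\omega>0$, and consider
\begin{equation}\label{eq:quad}
\Jq(u,d)=(u+d)^\top Q(u+d)+2h^\top(u+d)+\omega|u|^2
\end{equation}
for $u$ in a compact convex set $\U$ and $d\in[-1,1]^N$. Given $u^*$ in the interior of $\U$, put
\[
p:=Q(u^*+\one)+h,\qquad y:=Q^{-1}(p+\omega u^*).
\]
Then
\begin{equation}\label{eq:grads}
\tfrac12\nabla_d\Jq(u^*,\one-x)=p-Qx,\qquad \tfrac12\nabla_u\Jq(u^*,\one-x)=Q(y-x).
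\end{equation}

\begin{lemma}\label{lem:equal}
Suppose that
\begin{enumerate}[label=\textup{(E-\roman*)}]
\item\label{Ea} $p(r)=Q(r,r)+2\sum_{r'<r}Q(r,r')$ for all $r$;
\item\label{Eb} for every $x\in[0,2]^N$, the sequence $(p-Qx)(r)/r$ is strictly increasing in $r$;
\item\label{Ec} $2\ge y(1)\ge\dots\ge y(N)\ge0$.
\end{enumerate}
Then $u^*$ is the unique optimal control. The maximisers of $\Jq(u^*,\cdot)$ are $\hat d^0,\dots,\hat d^N$, and every disturbance that is stationary for $u^*$ lies in $\{-1,0,1\}^N$. Moreover, $\gap\le|Qy|^2/\omega$ and $\osc(u^*)\ge Q(1,1)$.
\end{lemma}

\begin{proof}
We have $\Jq(u^*,\one-x)=\Jq(u^*,\one)-2p^\top x+x^\top Qx$. Summing \ref{Ea} over $r\le j$ shows that $\Jq(u^*,\hat d^j)$ has the same value $V^*$ for all $j$. On the segment from $\hat d^{r-1}$ to $\hat d^r$ only the coordinate $t=d(r)$ varies, and therefore
\begin{equation}\label{eq:edge}
\Jq(u^*,d)=V^*-Q(r,r)(1-t^2)\quad\text{on that segment.}
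\end{equation}

Let $d=\one-x$ be stationary. Then $d(r)=-1$ where $p-Qx$ is negative, and $d(r)=1$ where it is positive. By \ref{Eb}, the negative entries precede the positive ones and at most one entry vanishes. If none vanishes, $d$ is one of the $\hat d^j$. If the $r$th entry vanishes, $d$ is a critical point of \eqref{eq:edge}. In that case $d(r)=0$ and the cost is $V^*-Q(r,r)$. This proves the claims about stationary disturbances and maximisers, and \eqref{eq:edge} with $r=1$ gives the bound on $\osc(u^*)$.

Define
\begin{equation}\label{eq:weights}
\hat\pi_0=1-\tfrac12y(1),\qquad \hat\pi_j=\tfrac12\big(y(j)-y(j+1)\big)\ \ (1\le j<N),\qquad \hat\pi_N=\tfrac12y(N).
\end{equation}
By \ref{Ec} this is a probability vector, and $\sum_j\hat\pi_j\hat x^j=y$. By \eqref{eq:grads}, $u^*$ is the critical point of the strictly convex function $\sum_j\hat\pi_j\Jq(\cdot,\hat d^j)$. This function is at most $\max_d\Jq(\cdot,d)$, with equality at $u^*$. Hence $u^*$ is the unique optimal control.

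Finally, for every $w\in\R^N$,
\[
\Jq(u^*+w,\one)\ge V^*+2w^\top Qy+\omega|w|^2\ge V^*-|Qy|^2/\omega ,
\]
which bounds the gap.
\end{proof}

\subsection{Step 2: Construction}

For $\gamma>0$, consider the scalar problem
\begin{equation}\label{eq:double}
\theta_{k+1}=\theta_k+v_k,\quad v_{k+1}=v_k+u_k+d_k,\quad
\Jq=\sum_{k=0}^N(v_k^2+\gamma\theta_k^2)+\omega\sum_{k=0}^{N-1}u_k^2 ,
\end{equation}
with $u,d\in[-1,1]^N$. Write $w=u+d$ and $(A(r),B(r)):=(\theta_{N-r+1},v_{N-r+1})$ for $1\le r\le N+1$. The dynamics become
\begin{equation}\label{eq:back}
B(r+1)=B(r)-w(r),\qquad A(r+1)=A(r)-B(r+1).
\end{equation}
With the initial state fixed, a unit increase of $w(r)$ increases $B(l)$ by $1$ and $A(l)$ by $r-l$ for $l\le r$, and changes nothing else. So, up to an additive constant, $\Jq$ has the form \eqref{eq:quad} with
\[
Q(r,r')=\min(r,r')+\gamma\sum_{l\ge1}(r-l)_+(r'-l)_+ .
\]
This matrix is positive definite for all $\gamma\ge0$. The vector $P:=Qw+h$ is given by $P(r)=\sum_{l\le r}\big(B(l)+\gamma(r-l)A(l)\big)$, and hence
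\begin{equation}\label{eq:P}
P(1)=B(1),\qquad \Delta^2P(r)=-w(r)+\gamma A(r).
\end{equation}
Define $S_w(r):=\sum_{l\ge r}w(l)$ and $E_w(r):=\sum_{l>r}S_w(l)=\sum_{l>r}(l-r)w(l)$. These are $B(r)$ and $A(r)$ when the initial state is zero, so
\begin{equation}\label{eq:Q}
(Qw)(1)=S_w(1),\qquad \Delta^2(Qw)(r)=-w(r)+\gamma E_w(r).
\end{equation}

The right-hand side of \ref{Ea} equals $r^2+\gamma\sum_{t=0}^{r-1}t^3$. Thus \ref{Ea} is equivalent to
\begin{equation}\label{eq:p}
p(1)=1,\qquad \Delta^2p(r)=2+\gamma(3r^2-3r+1)\quad(1\le r\le N-1).
\end{equation}

We now choose the data. Put
\[
\nu:=\frac{3}{5N-4},\qquad \eta:=\frac{2+\nu}{5}=\frac{2N-1}{5N-4},\qquad \omega:=\frac{\eta}{\gamma}.
\]
Given $(a,b)\in\R^2$, start from the final state $A(1)=3/\gamma+1+a$, $B(1)=1$, and run \eqref{eq:back} backwards in time with $w=u^*+\one$, where
\begin{equation}\label{eq:ustar}
u^*(r):=\gamma A(r)-3-\gamma(3r^2-3r+1)\quad(r\le N-1),\qquad u^*(N):=\gamma b .
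\end{equation}
Take $(A(N+1),B(N+1))$ as the initial state of \eqref{eq:double}. Comparing \eqref{eq:P} with \eqref{eq:p} shows that \ref{Ea} holds.

Let $z:=u^*/\gamma$. Then $z(1)=a$, $z(N)=b$, $B(1)=1$, and for $1\le r\le N-2$,
\begin{equation}\label{eq:z}
B(r+1)=B(r)-1-\gamma z(r),\qquad z(r+1)-z(r)=-B(r+1)-6r .
\end{equation}
So $z$ is polynomial in $(\gamma,a,b)$, and only $z(N)$ depends on $b$. Consequently
\begin{equation}\label{eq:y}
y=y(\gamma,a,b)=Q^{-1}(p+\eta z)
\end{equation}
is real analytic and extends analytically to $\gamma=0$.

\begin{lemma}\label{lem:construct}
There are $\gamma_0>0$ and an open square $\Omega\subset\R^2$ such that, for all $(\gamma,a,b)\in(0,\gamma_0)\times\Omega$, we have $u^*\in(-1,1)^N$ and \ref{Ea}--\ref{Ec} hold.
\end{lemma}

\begin{proof}
First let $\gamma=0$. By \eqref{eq:z}, $B(r+1)=1-r$ and $z(r+1)-z(r)=-5r-1$ for $1\le r\le N-2$. Also $p(r)=r^2$ and $(Qy)(r)-(Qy)(r-1)=S_y(r)$. Taking differences in $Qy=p+\eta z$ gives
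\begin{align*}
S_y(1)&=1+\eta a,\\
S_y(r)&=2r-1-\eta(5r-4)=\nu(N-r)\qquad(2\le r\le N-1),\\
S_y(N)&=2N-1+\eta\big(b-z(N-1)\big).
\end{align*}
Choose $a_0$ so that $S_y(1)=\nu N$, and then $b_0$ so that $S_y(N)=\nu/3$. We obtain
\begin{equation}\label{eq:y0}
y(0,a_0,b_0)=\Big(2\nu,\ \underbrace{\nu,\dots,\nu}_{N-3},\ \tfrac23\nu,\ \tfrac13\nu\Big).
\end{equation}
Since $0<\nu<1$, all inequalities in \ref{Ec} are strict at this point, except $y(r)\ge y(r+1)$ for $2\le r\le N-3$. The strict ones persist nearby.

It remains to see how the ties break. For $2\le r\le N-2$, \eqref{eq:z} gives $\Delta^2z(r)=\gamma z(r)-5$. Apply $\Delta^2$ to $Qy=p+\eta z$ and use \eqref{eq:Q} and \eqref{eq:p}. For these $r$ and all $\gamma\ge0$, we find
\[
y(r)=5\eta-2-\gamma\eta z(r)+\gamma E_y(r)-\gamma(3r^2-3r+1).
\]
Therefore, for $2\le r\le N-3$,
\[
y(r)-y(r+1)=\gamma\big[\,6r+\eta\big(z(r+1)-z(r)\big)+S_y(r+1)\,\big].
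\]
At $(0,a_0,b_0)$ the bracket equals $6r-\eta(5r+1)+\nu(N-r-1)$, which is positive because $\eta<1$. By continuity, \ref{Ec} holds, with strict inequalities, at all nearby points with $\gamma>0$.

For \ref{Eb}, observe that at $\gamma=0$ and for $x\ge0$,
\begin{equation}\label{eq:incr}
\frac{(p-Qx)(r)}{r}=r-\sum_{r'}\min\Big(1,\frac{r'}{r}\Big)x(r')
\end{equation}
increases by at least $1$ when $r$ increases by $1$. Since $[0,2]^N$ is compact, \ref{Eb} holds for all small $\gamma$. Finally, $u^*=\gamma z\to0$ as $\gamma\to0$, uniformly for $(a,b)$ near $(a_0,b_0)$.
\end{proof}

\subsection{Step 3: Counting}

There are only three free parameters, but the entries of $y$ satisfy no fixed affine relation.

\begin{lemma}\label{lem:indep}
Let $c\in\R^N$. If, for each $\gamma\in(0,\gamma_0)$, the function $(a,b)\mapsto c^\top y(\gamma,a,b)$ is constant on $\Omega$, then $c=0$.
\end{lemma}

\begin{proof}
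Put $t:=Q^{-1}c$, a function of $\gamma$. By \eqref{eq:y}, $c^\top y=t^\top(p+\eta z)$. Differentiation in $b$ gives $t(N)=0$. By \eqref{eq:Q},
\[
t(r)=-\Delta^2c(r)+\gamma\sum_{l>r}(l-r)t(l)\quad(1\le r\le N-1),\qquad \sum_rt(r)=c(1).
\]
If $\Delta^2c$ vanishes identically, downward induction gives $t=0$, and so $c=0$.

Otherwise, let $r_0$ be the largest index with $\Delta^2c(r_0)\ne0$. Downward induction shows that $t(r)=0$ for $r>r_0$, and that $t(r)$ is a non-zero polynomial in $\gamma$ of degree exactly $r_0-r$ for $r\le r_0$. The sum of these polynomials is constant, which forces $r_0=1$. Then $c^\top y=t(1)(1+\eta a)$ with $t(1)\ne0$, and this is not constant in $a$.
\end{proof}

Take $n$ independent copies of \eqref{eq:double}, with a common $\gamma$ and with parameters $(a_\ell,b_\ell)\in\Omega$, $1\le\ell\le n$, and add their costs. The copies differ only in their initial states. Call the total cost $\Jq_n$, and put
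\[
Y:=\big(y(\gamma,a_1,b_1),\dots,y(\gamma,a_n,b_n)\big)\in\R^{nN}.
\]

\begin{proposition}\label{prop:linear}
The parameters $\gamma$ and $(a_\ell,b_\ell)$ can be chosen so that $\Jq_n$ has a unique optimal control $u^*$, with $\kappa(u^*)>nN$ and $\gap<\tau\osc(u^*)$.
\end{proposition}

\begin{proof}
Consider the affine subspaces of $\R^{nN}$ spanned by at most $nN$ points of $\{0,1,2\}^{nN}$. There are finitely many, and each lies in a hyperplane. The map $Y$ is analytic on the connected open set $(0,\gamma_0)\times\Omega^n$. By Lemma~\ref{lem:indep}, applied to one copy at a time, its image lies in no hyperplane. The preimage of each hyperplane is therefore nowhere dense. Hence we can choose the parameters, with $\gamma$ as small as we like, so that $Y$ lies in none of these subspaces.

The problem splits into its $n$ copies. By Lemmas~\ref{lem:equal} and~\ref{lem:construct}, it has a unique optimal control $u^*$, which is interior. Take a certificate of order $K$ for $u^*$ and write $d^i=\one-x^i$. Condition \ref{Cd} and Lemma~\ref{lem:equal} give $x^i\in\{0,1,2\}^{nN}$. Since $u^*$ is interior and $Q$ is invertible, \ref{Cu} and \eqref{eq:grads} give $\sum_i\pi_ix^i=Y$. By the choice of $Y$, this requires $K>nN$.

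Lastly, $Q$ and $y$ remain bounded as $\gamma\to0$, while $\omega=\eta/\gamma$ and $Q(1,1)=1$. Lemma~\ref{lem:equal} thus gives $\gap=O(\gamma)$ and $\osc(u^*)\ge n$.
\end{proof}

\subsection{Step 4: Lifting}

By \eqref{eq:gradient}, certificates depend only on the function $J$. They are preserved when $J$, the control and the disturbance are each rescaled by a positive constant. We may therefore work on the fixed set $X=[-1,1]^{nN}\times[-1,1]^{nN}$.

\begin{lemma}\label{lem:open}
The set of $J\in C^1(X)$ for which every optimal control $u$ satisfies $\kappa(u)>nN$ and $\gap<\tau\osc(u)$ is open in $C^1(X)$.
\end{lemma}

\begin{proof}
Let $J_l\to J$ in $C^1(X)$, and suppose that each $J_l$ has an optimal control $u_l$ that violates one of the two inequalities. Passing to a subsequence, we may assume that it is always the same inequality and that $u_l\to u$. By uniform convergence, $u$ is optimal for $J$, and the gaps and the oscillations converge. So a violation of the second inequality passes to the limit.

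If the first inequality is violated, each $u_l$ has a certificate of order $nN$. Along a further subsequence its weights and disturbances converge. Conditions \ref{Cu} and \ref{Cd} are non-strict inequalities in the gradients, so the limit is a certificate of order $nN$ for $u$. The complement of the set in question is therefore closed.
\end{proof}

Fix $\gamma$, $\omega$ and the initial state $(\tilde\theta_0,\tilde v_0)\in\R^n\times\R^n$ from Proposition~\ref{prop:linear}. Let $(\tilde\theta_k,\tilde v_k)$ be the trajectory of the $n$ double integrators under $(u,d)\in X$. Choose any $\Lambda>0$, and for small $\alpha>0$ set
\begin{equation}\label{eq:scaling}
\begin{gathered}
\psi^2=\gamma\Lambda^2/s^2,\qquad \lambda^2=\omega\Lambda^2s^2,\qquad u_c=d_c=\alpha,\\
g_0=\exp\big(\alpha s^2\sigma(\tilde\theta_0)\big),\qquad v_0=\alpha s\tilde v_0 .
\end{gathered}
\end{equation}
Apply the inputs $(\alpha u,\alpha d)$ in \eqref{eq:body}. The resulting states are smooth in $(\alpha,u,d)$ for $\alpha$ near $0$, and equal $(I,0)$ at $\alpha=0$. In particular, Assumption~\ref{ass} holds for small $\alpha$, with $\mathcal O$ a small ball about $0$. Differentiating the dynamics in $\alpha$ gives
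\[
g_k=I+\alpha s^2\sigma(\tilde\theta_k)+O(\alpha^2),\qquad v_k=\alpha s\tilde v_k+O(\alpha^2),
\]
where the remainders are estimated in $C^1(X)$. Since $\|\sigma(x)\|^2=2|x|^2$, it follows that
\[
\frac{2}{\alpha^2\Lambda^2s^2}\,J(\alpha u,\alpha d)=\Jq_n(u,d)-\frac{\mu^2}{\Lambda^2s^2}|d|^2+O(\alpha)\qquad\text{in }C^1(X).
\]
By Proposition~\ref{prop:linear} and Lemma~\ref{lem:open}, both inequalities of that lemma hold for \eqref{eq:body} when $\alpha$ and $\mu$ are small and positive. Fix such values.

Near this parameter point Assumption~\ref{ass} continues to hold, and $(u,d)\mapsto J(u_cu,d_cd)$ depends continuously on all the parameters as an element of $C^1(X)$. So both inequalities hold on a neighbourhood of the point. With \eqref{eq:upper}, this gives $\kappa(u^*)=nN+1$ for every optimal control. A saddle point would provide an optimal control with $\kappa=1$, and hence $\gap>0$. Theorem~\ref{th:main} is proved. \qed

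\section{Proof of Theorem \ref{th:approx}}\label{sec:approx}

We again index inputs by the number of remaining stages. Put
\[
Q(r,r')=\min(r,r'),\qquad p(r)=r^2,\qquad y(r)=\frac{2(N+1-r)}{N+1},\qquad u^*:=\frac{Qy-p}{N^2}.
\]
Since $0\le(Qy)(r)\le\sum_{r'}r'y(r')=N(N+2)/3\le N^2$, we have $|u^*(r)|\le1$. Define the reference, in forward time, by
\[
\bar v_k:=-2-s+s\sum_{j<k}(u_j^*+3).
\]
It satisfies the stated bounds.

Up to a constant, $2J/s^3$ has the form \eqref{eq:quad} with this $Q$ and with $\omega=N^2$. Under the inputs $(u^*,\one)$, the tracking error at time $N-r+1$ is $s(2r-1)$. Summing these errors shows that $Q(u^*+\one)+h=p$. Thus \ref{Ea} holds, \ref{Eb} follows from \eqref{eq:incr}, and \ref{Ec} is clear. By Lemma~\ref{lem:equal}, $u^*$ is the unique optimal control. The weights \eqref{eq:weights} all equal $1/(N+1)$.

For disturbances $d^i=\one-x^i$ with weights $\pi_i$, put $\bar x:=\sum_i\pi_ix^i$ and $R:=Q(y-\bar x)$. By \eqref{eq:grads}, the relaxed conditions read
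\begin{align}
-R(r)\,(w-u^*(r))&\le\varepsilon N^2\qquad(|w|\le2),\label{eq:relu}\\
(p-Qx^i)(r)\,(w-d^i(r))&\le\varepsilon N^2\qquad(|w|\le1).\label{eq:reld}
\end{align}
Condition \eqref{eq:relu} implies $|R(r)|\le\varepsilon N^2$, and is implied by $|R(r)|\le\varepsilon N^2/3$.

\subsection{Lower Bound}

Take an $\varepsilon$-certificate of order $K$. By \eqref{eq:incr}, the sequence $q_i(r):=(p-Qx^i)(r)/r$ increases by at least $1$ at each step. Let $r_i$ be the number of its non-positive terms.

Put $L:=\lfloor N/(5K+5)\rfloor$. As $K\le N/10$, we have $L\ge1$ and $L\ge N/(20K)$. The set $\{1,\dots,N\}$ contains $K+1$ disjoint blocks of $5L$ consecutive integers. One of them, say $\{t+1,\dots,t+5L\}$, contains none of $r_1,\dots,r_K$.

On the window $W:=\{t+L+1,\dots,t+4L\}$, each $q_i$ has constant sign and $|q_i|\ge L$. Since $r>L$ there, $|(p-Qx^i)(r)|\ge L^2$ on $W$. By \eqref{eq:reld}, the values of $x^i$ on $W$ are either all within $\varepsilon N^2/L^2$ of $0$ or all within that distance of $2$. Hence any two values of $\bar x$ on $W$ differ by at most $\varepsilon N^2/L^2$.

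By \eqref{eq:Q} with $\gamma=0$, $\Delta^2R=\bar x-y$. For $c\in\{t+2L,\,t+3L\}$ this gives
\[
R(c+L)-2R(c)+R(c-L)=\sum_{|l|<L}(L-|l|)\,(\bar x-y)(c+l),
\]
where all $c+l$ lie in $W$. Subtract the identity for $t+2L$ from that for $t+3L$. The coefficients $L-|l|$ sum to $L^2$, and $y$ drops by $2L/(N+1)$ over $L$ steps. Therefore
\[
8\varepsilon N^2\ \ge\ L^2\Big(\frac{2L}{N+1}-\frac{\varepsilon N^2}{L^2}\Big).
\]
It follows that $\varepsilon\ge L^3/(9N^3)\ge1/(72000K^3)$.

\subsection{Upper Bound}

Split $\{0,\dots,N\}$ into $\lfloor K/3\rfloor$ blocks of consecutive integers, each of size at most
\[
L':=\Big\lceil\frac{N+1}{\lfloor K/3\rfloor}\Big\rceil\le\frac{10N}{K}.
\]
Apply Carath\'eodory's theorem to the points $(j,j^2)$ of each block. It replaces the weights $1/(N+1)$ on the block by at most three non-negative weights with the same total mass and the same first and second moments. Use the corresponding disturbances $\hat d^j$. There are at most $K$ of them, and they are maximisers, so \eqref{eq:reld} holds with zero error.

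Recall that $y=\sum_j\hat x^j/(N+1)$, and note that
\[
(Q\hat x^j)(r)=j(j+1)-(j-r)_+(j-r+1).
\]
This is a polynomial in $j$ of degree at most two on every block that does not contain $r$, so those blocks contribute nothing to $R(r)$. On the block that contains $r$, the first term contributes nothing and $(j-r)_+(j-r+1)$ lies in $[0,L'^2]$. That block has mass at most $L'/(N+1)$. Hence $|R(r)|\le L'^3/N$, and $\varepsilon_K\le3L'^3/N^3\le3000K^{-3}$. \qed

\section{Example}\label{sec:example}

For single axis rotation, take $G=\mathrm{SO}(2)$, $\Gamma=\mathrm{id}$ and
\[
\sigma(x)=\begin{pmatrix}0&-x\\x&0\end{pmatrix},\qquad
\varphi(x)=\begin{pmatrix}\sqrt{1-x^2}&-x\\x&\sqrt{1-x^2}\end{pmatrix}.
\]
Here $\frac12\|g-I\|^2=2-\tr g$. So \eqref{eq:body} is the problem of \cite[Section 4]{joshi}, with the attitude term included at the final time as in the transversality relation given there. By Theorem~\ref{th:main}, for each $N\ge3$ it needs exactly $N+1$ covector trajectories on an open set of parameters.

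The proof indicates where these parameters lie. By \eqref{eq:scaling}, they are close to satisfying
\[
\frac{\lambda^2\psi^2}{\Lambda^4}=\frac{2N-1}{5N-4},
\]
the initial angle is approximately $3\Lambda^2d_c/\psi^2$, and $s\psi/\Lambda$, $d_c$ and $\mu$ are small.

The case $N=3$ can be followed by hand in the model \eqref{eq:double}. As $\gamma\to0$ we have $u^*\to0$, $v_0\to-2$ and $\gamma\theta_0\to3$. Up to a constant, the cost at $u^*$ tends to
\[
v_1^2+v_2^2+v_3^2+12v_1+6v_2 .
\]
The four disturbances with one sign change from $+1$ to $-1$, or none, give the values below. The limiting weights come from \eqref{eq:weights} and \eqref{eq:y0}.
\[
\begin{array}{c|c|c|c}
(d_0,d_1,d_2)&(v_1,v_2,v_3)&\text{cost}&\text{weight}\\\hline
(1,1,1)&(-1,0,1)&-10&8/11\\
(1,1,-1)&(-1,0,-1)&-10&2/11\\
(1,-1,-1)&(-1,-2,-3)&-10&1/22\\
(-1,-1,-1)&(-3,-4,-5)&-10&1/22
\end{array}
\]
The other four vertices of the cube give at most $-18$.

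For rotation about three axes, take $G=\mathrm{SO}(3)$, let $\sigma$ be the cross product map, and put
\[
\varphi=\exp\circ\,\sigma,\qquad \Gamma(v)=v+s\,\mathbb I^{-1}(\mathbb Iv\times v),
\]
where $\mathbb I$ is any positive definite inertia matrix. The inputs are angular accelerations, and the attitude term is $\psi^2(3-\tr g)$. For each $N\ge3$, Theorem~\ref{th:main} gives an open set of parameters on which exactly $3N+1$ covector trajectories are needed.

\appendix

\section{Proof of Proposition \ref{prop:classical}}\label{app:classical}

Let $C$ be the convex hull of the vectors $\nabla_uJ(u^*,d)$, where $d$ ranges over the maximisers of $J(u^*,\cdot)$. This set is compact. By Danskin's theorem \cite{danskin}, the directional derivative of $\max_dJ(\cdot,d)$ at $u^*$ in the direction $u-u^*$ is $\max_{c\in C}\ip{c}{u-u^*}$. By optimality, it is non-negative for every $u\in\U$. The minimax theorem for the bi-affine function $\ip{c}{u-u^*}$ on $C\times\U$ yields a single $c\in C$ with $\ip{c}{u-u^*}\ge0$ for all $u\in\U$. By Carath\'eodory's theorem, $c$ is a convex combination of $M+1$ of the gradients. \qed

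\section{Proof of Equation \eqref{eq:gradient}}\label{app:gradient}

Vary the inputs by $(\delta u,\delta d)$ and write $\delta g_k=g_k\chi_k$. Then $\chi_0=0$, $\delta v_0=0$, and $\chi_{k+1}=\Ad_{f_k^{-1}}\chi_k+f_k^{-1}\delta f_k$. By the definition of $\rho^k$,
\[
\ip{\rho^k}{f_k^{-1}\delta f_k}=\ip{\zeta^k}{\delta(\exp^{-1}f_k)} .
\]
Put $\beta_0:=0$ and $\beta_k:=\ip{\rho^{k-1}}{\chi_k}+\ip{\xi^{k-1}}{\delta v_k}$ for $k\ge1$. From \eqref{eq:adjoint} we get $\beta_N=-\delta c_N$ and
\[
\beta_{k+1}-\delta c_k=\beta_k+\ip{D_uH_k}{\delta u_k}+\ip{D_dH_k}{\delta d_k}.
\]
Summing over $k$ gives $-\delta J=\sum_k\big(\ip{D_uH_k}{\delta u_k}+\ip{D_dH_k}{\delta d_k}\big)$. \qed

\begin{thebibliography}{99}

\bibitem{bernhard} {\sc P.~Bernhard}, {\em Pursuit-evasion games and zero-sum two-person differential games}, in Encyclopedia of Systems and Control, Springer, 2015.

\bibitem{bolt} {\sc V.~G. Boltyanski and A.~S. Poznyak}, {\em The Robust Maximum Principle}, Birkh\"auser, 2012.

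\bibitem{campi} {\sc M.~C. Campi and S.~Garatti}, {\em The exact feasibility of randomized solutions of uncertain convex programs}, SIAM J. Optim., 19 (2008), pp.~1211--1230.

\bibitem{cipriani} {\sc C.~Cipriani, A.~Scagliotti, and T.~W\"ohrer}, {\em A minimax optimal control approach for robust neural ODEs}, arXiv:2310.17584, 2023.

\bibitem{danskin} {\sc J.~M. Danskin}, {\em The Theory of Max-Min and its Application to Weapons Allocation Problems}, Springer, 1967.

\bibitem{demyanov} {\sc V.~F. Dem'yanov and V.~N. Malozemov}, {\em Introduction to Minimax}, Wiley, 1974.

\bibitem{ferguson} {\sc T.~S. Ferguson}, {\em Mathematical Statistics: A Decision Theoretic Approach}, Academic Press, 1967.

\bibitem{he} {\sc W.~He}, {\em Maximum principle for discrete-time robust stochastic optimal control problem}, arXiv:2508.17249, 2025.

\bibitem{joshi} {\sc A.~A. Joshi, D.~Chatterjee, and R.~N. Banavar}, {\em Robust discrete-time Pontryagin maximum principle on matrix Lie groups}, arXiv:2007.13459, 2020.

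\bibitem{kunisch} {\sc K.~Kunisch and J.~Schr\"oder}, {\em Local regularity analysis for Hamilton--Jacobi--Isaacs equations arising from zero-sum two-player games}, arXiv:2612.03915, 2026.

\bibitem{lovasz} {\sc L.~Lov\'asz}, {\em Submodular functions and convexity}, in Mathematical Programming: The State of the Art, Springer, 1983, pp.~235--257.

\bibitem{phogat} {\sc K.~S. Phogat, D.~Chatterjee, and R.~N. Banavar}, {\em A discrete-time Pontryagin maximum principle on matrix Lie groups}, Automatica, 97 (2018), pp.~376--391.

\bibitem{scagliotti} {\sc A.~Scagliotti}, {\em Minimax problems for ensembles of control-affine systems}, arXiv:2405.05782, 2024.

\bibitem{schmitendorf} {\sc W.~E. Schmitendorf}, {\em Necessary conditions and sufficient conditions for static minmax problems}, J. Math. Anal. Appl., 57 (1977), pp.~683--693.

\bibitem{vinter} {\sc R.~B. Vinter}, {\em Minimax optimal control}, SIAM J. Control Optim., 44 (2005), pp.~939--968.

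\bibitem{zagorowska} {\sc M.~Zagorowska, P.~Falugi, E.~O'Dwyer, and E.~C. Kerrigan}, {\em Automatic scenario generation for robust optimal control problems}, arXiv:2204.14145, 2022.

\bibitem{zhang} {\sc X.~Zhang, S.~Grammatico, G.~Schildbach, P.~Goulart, and J.~Lygeros}, {\em On the sample size of random convex programs with structured dependence on the uncertainty}, Automatica, 60 (2015), pp.~182--188.

\end{thebibliography}

\end{document}
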